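# THE OPTIMAL RATE OF THE THREE-TERM MEMORY GRADIENT METHOD WITH CONSTANT COEFFICIENTS AND EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the direction $d_k=-\nabla f(x_k)+\beta d_{k-1}+\alpha d_{k-2}$, with constant coefficients and exact line search, on smooth strongly convex functions of condition number $\kappa$. Rates are worst cases over functions, dimensions and initial data, including the initial directions. For every $\kappa>1$ we give coefficients whose rate is exactly $(R-1)/(R+1)$, where $R>0$ solves $R^4=\kappa^3+\kappa(\kappa-1)R$. As $\kappa\to\infty$ this rate is $1-(2+o(1))\kappa^{-3/4}$, and no constant coefficients improve the exponent or the constant 2. The third term is essential: for $\alpha\le0$ the rate is at least $1-C/\kappa$. With a fourth term, the exponent $2/3$ is attained.

## 1. Introduction

We are concerned with the problem

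$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We denote this class by $\mathcal F_{\mu,L}$ and the minimizer by $x^*$, and put $\kappa=L/\mu>1$.

Memory gradient methods go back to Miele and Cantrell [8] and Cragg and Levy [1]. Sun and Liu [11] studied the three-term recursion

$$d_k=-\nabla f(x_k)+\beta_kd_{k-1}+\alpha_kd_{k-2},\qquad x_{k+1}=x_k+\lambda_kd_k,\tag{2}$$

with $\lambda_k$ found by a line search. They proved global convergence and compared each of their methods numerically with its version $\alpha_k=0$. Their theorems do not distinguish the two versions. This suggests a question: *does the third term make a line search method faster, and by how much?*

We answer it for constant coefficients and exact line search. Let $r$ be the worst-case linear rate, defined in Section 2. As $\kappa\to\infty$, the results are as follows.

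| Direction | Best value of $1-r$ |
|---|---|
| Two terms, or three terms with $\alpha\le0$ | $\Theta(\kappa^{-1})$ |
| Three terms | $(2+o(1))\kappa^{-3/4}$ |
| Four terms | at least $(2/9-o(1))\kappa^{-2/3}$ |

The convergence guarantees hold for all initial directions, including the usual zero ones. The lower bounds use nonzero initial directions, and the one for three terms uses a dimension that grows with the number of steps. We do not impose the coefficient safeguards or the Armijo-type rule of [11].

For steepest descent with exact line search, de Klerk, Glineur and Taylor [3] proved $r=(\kappa-1)/(\kappa+1)$. The bounds of Das Gupta et al. [2] for the Fletcher–Reeves and Polak–Ribière–Polyak methods do not improve on this. Goujaud, Taylor and Dieuleveut [5] showed that the two-term method with a constant step cannot improve its order. Nesterov's method [9] has exponent $1/2$, and accelerated methods with exact searches are given in [4], but these use extrapolated points or subspace searches. We know of no earlier rate of better order than steepest descent for (2) with constant coefficients and exact line search.

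Several of our tools are known. Replacing the search by orthogonality relations comes from [3, 4]. Our convergence proof uses a weighted Zames–Falb inequality [7, 13, 14]. Polygonal orbits come from [5]. Spiral orbits and spread spectra are used for fixed-step methods in [6, 10]. The additional difficulty here is that the function determines the step.

Section 2 states the algorithm, and Section 3 proves its convergence rates. Section 4 contains the lower bounds. Section 5 lists numerical values of the coefficients.

## 2. The Memory Gradient Algorithm with Constant Coefficients

We allow $p$ memory terms. The three-term method has $p=2$ and $(\beta_1,\beta_2)=(\beta,\alpha)$.

**Data:** Real numbers $\beta_1,\dots,\beta_p$ and vectors $x_0,d_{-1},\dots,d_{-p}\in\mathbb R^n$. Set $k=0$.

**Step 1:** Put $g_k=\nabla f(x_k)$ and

$$d_k=-g_k+\sum_{l=1}^p\beta_ld_{k-l}.\tag{3}$$

**Step 2:** Let $\lambda_k$ minimize $f(x_k+\lambda d_k)$ over $\lambda\ge0$, with $\lambda_k=0$ if $d_k=0$.

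**Step 3:** Put $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one, and return to Step 1.

We call $d_{-1}=\dots=d_{-p}=0$ the *zero start*. If $d_k$ is not a descent direction, then $\lambda_k=0$.

Put $D_0=\|x_0-x^*\|+L^{-1}\sum_l\|d_{-l}\|$. The *worst-case rate* $r=r(\kappa;\beta_1,\dots,\beta_p)$ is the infimum of the numbers $\rho>0$ for which there is a constant $C$ with

$$\|x_k-x^*\|\le C\rho^kD_0$$

for all $k$, $n$, $f\in\mathcal F_{\mu,L}$ and initial data. Since $f(x_k)$ does not increase, $r\le1$. By translation and scaling, we assume in all proofs that $x^*=0$, $\mu=1$ and $L=\kappa$.

Define

$$Q(z)=z-\sum_{l=1}^p\beta_lz^{1-l}.$$

The zeros of $z^{p-1}Q(z)$ are called the *memory roots*. To each $\rho\in(0,1)$ we associate

$$\eta=1-\rho,\qquad \delta=1-\rho^2,\qquad R=\frac{1+\rho}{1-\rho}.$$

For $p=2$ we have

$$Q(\rho e^{i\xi})=b\cos\xi-\beta+ia\sin\xi,\qquad a=\rho+\frac\alpha\rho,\quad b=\rho-\frac\alpha\rho.\tag{4}$$

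By the Schur–Cohn test, both memory roots lie in $|z|<\rho$ if and only if $a>0$ and $b>|\beta|$. In that case we put

$$c=\frac\beta b,\qquad T=\frac{1-c}{1+c}=\frac{Q(\rho)}{|Q(-\rho)|}.\tag{5}$$

We now choose the coefficients of the three-term method. Let $R$ be the unique positive root of

$$R^4-\kappa(\kappa-1)R-\kappa^3=0.\tag{6}$$

The left side is negative at $\kappa^{3/4}$ and equals $\kappa^2(\kappa-1)^2$ at $\kappa$. Hence $\kappa^{3/4}<R<\kappa$, and (6) gives $R\sim\kappa^{3/4}$ as $\kappa\to\infty$. Set

$$\rho=\frac{R-1}{R+1},\qquad T=\frac R\kappa,\qquad s=\sqrt{\frac{T(1+RT)}{1+RT^3}},$$

$$\beta=\frac{2\rho}{1+s}\cdot\frac{1-T}{1+T},\qquad \alpha=\rho^2\,\frac{s-1}{s+1}.\tag{7}$$

Then $b=2\rho/(1+s)$ and $a=sb$. The memory roots lie in $|z|<\rho$, and $T$ agrees with (5).

**Remark** The coefficients (7) depend only on $\kappa$. All proofs below remain valid if Step 2 minimizes over all real $\lambda$.

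**Lemma 1** *For $k\ge0$,*

$$\langle g_{k+1},x_{k+1}-x_k\rangle=0,\qquad\langle g_{k+1},d_k\rangle\ge0.$$

*Conversely, if $\lambda>0$, $d_k\ne0$ and $\langle\nabla f(x_k+\lambda d_k),d_k\rangle=0$, then $\lambda_k=\lambda$.*

PROOF. These are the optimality conditions in Step 2. The minimizer is unique by strong convexity. □

**Lemma 2** *Let $(x_k,g_k)$ be a finite family of pairs of vectors, and put $u_k=g_k-x_k$ and $v_k=\kappa x_k-g_k$. There is $f\in\mathcal F_{1,\kappa}$ with minimizer $0$ and $\nabla f(x_k)=g_k$ if and only if there are numbers $\phi_k$ such that, for all $j,k$,*

$$\phi_j\ge\phi_k+\langle v_k,u_j-u_k\rangle,\qquad0\le\phi_k\le\langle u_k,v_k\rangle.\tag{8}$$

PROOF. By the interpolation theorem of [12], gradients $g_k$ and values $\tilde f_k+\|x_k\|^2/2$ come from a function in $\mathcal F_{1,\kappa}$ if and only if

$$\tilde f_k\ge\tilde f_j+\langle u_j,x_k-x_j\rangle+\frac{\|u_k-u_j\|^2}{2(\kappa-1)}\quad\text{for all }j,k.$$

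The substitution $\phi_k=(\kappa-1)(\langle u_k,x_k\rangle-\tilde f_k)-\|u_k\|^2/2$ turns this into the first inequality of (8). Adjoining the pair $(0,0)$, with value $0$, gives the other two. □

## 3. Convergence Analysis

Write $z=\rho e^{i\xi}$ and $X=\tan^2(\xi/2)$, and let $\mathcal M$ denote the mean over $\xi\in[-\pi,\pi]$. We have

$$|1-z|^2=\eta^2\frac{1+R^2X}{1+X},\qquad1-\rho\cos\xi=\eta\frac{1+RX}{1+X}.$$

Define

$$\Omega(\xi)=\frac{|1-z|^2\sin^2\frac\xi2-\kappa\eta^2\cos^2\frac\xi2}{1-\rho\cos\xi}=\eta\,\frac{R^2X^2-(\kappa-1)X-\kappa}{(1+X)(1+RX)}.\tag{9}$$

**Lemma 3** *Suppose that the memory roots lie in $|z|<\rho<1$. Suppose also that, for some $\Lambda\ge0$, the function*

$$\omega(\xi)=\Omega(\xi)+\Lambda\operatorname{Re}\frac1{Q(\rho e^{i\xi})}$$

*is nonnegative and has geometric mean $G=\exp\mathcal M[\log\omega]>0$. Then $r\le\rho$. For the zero start,*

$$\|x_N-x^*\|\le\kappa G^{-1/2}\rho^N\|x_0-x^*\|\qquad(N\ge0).\tag{10}$$

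PROOF. Fix $N$. We extend the run to all $k\in\mathbb Z$, preserving (3) and $g_k=\nabla f(x_k)$.

- For $k<-p$, put $x_k=g_k=d_k=0$.
- For $-p\le k<0$, define $g_k$ by (3) and put $x_k=(\nabla f)^{-1}(g_k)$. Then $\|x_k\|\le\|g_k\|$.
- For $k>N$, put $x_k=g_k=0$ and define $d_k$ by (3). Then $\rho^{-k}d_k$ decays geometrically.

Consider the sums

$$I_1=\sum\rho^{-2k}\langle u_k-u_{k+1},v_k\rangle,\qquad I_2=\sum\rho^{-2k}\langle x_k-x_{k+1},g_{k+1}\rangle,$$

$$I_3=\sum\rho^{-2k}\langle d_k,g_{k+1}\rangle.$$

Lemma 2, with $\phi_k=0$ outside $[-p,N]$, gives

$$I_1\ge\sum\rho^{-2k}(\phi_k-\phi_{k+1})=\delta\sum\rho^{-2k}\phi_k\ge0.$$

For $k\ge0$, the terms of $I_2$ vanish and those of $I_3$ are nonnegative. This follows from Lemma 1 when $k<N$, and from $g_{k+1}=0$ otherwise. The terms with $k<0$ sum to $O(D_0^2)$, with a constant independent of $N$, $n$ and $f$. For the zero start, $I_2=-\rho^2\langle x_0,g_0\rangle$ and $I_3\ge0$.

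Put $\hat x=\sum x_kz^{-k}$, and define $\hat g$ and $\hat d$ likewise. Extend the inner product to a Hermitian one, linear in its first argument. By (3), $\hat d=-z\hat g/Q(z)$. With $w=1-z$, Parseval's identity gives

$$I_3=-\rho^2\mathcal M\big[\operatorname{Re}(1/Q)\,\|\hat g\|^2\big]$$

and

$$I_1+\frac{\kappa-1}\rho I_2=\mathcal M\Big[\operatorname{Re}\big(B\langle\hat x,\hat g\rangle\big)-(\operatorname{Re}w)\big(\kappa\|\hat x\|^2+\|\hat g\|^2\big)\Big],\tag{11}$$

where

$$B=\kappa\bar w+w+(\kappa-1)we^{-i\xi}=2e^{-i\xi/2}\big(\kappa\eta\cos\tfrac\xi2+iw\sin\tfrac\xi2\big).$$

Expanding, and using $|w|^2=\eta^2+4\rho\sin^2\frac\xi2$, we find

$$\tfrac14|B|^2=\kappa^2\eta^2\cos^2\tfrac\xi2+|w|^2\sin^2\tfrac\xi2+\kappa\eta\rho\sin^2\xi,$$

$$(\operatorname{Re}w)^2=\eta^2\cos^2\tfrac\xi2+|w|^2\sin^2\tfrac\xi2+\eta\rho\sin^2\xi.$$

Maximizing over $\hat x$ therefore bounds the integrand in (11) by

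$$\Big(\frac{|B|^2}{4\kappa\operatorname{Re}w}-\operatorname{Re}w\Big)\|\hat g\|^2=-\frac{\kappa-1}\kappa\,\Omega\,\|\hat g\|^2.$$

Since $I_1\ge0$, it follows that

$$\mathcal M\big[\omega\|\hat g\|^2\big]\le-\frac\kappa\rho I_2-\frac\Lambda{\rho^2}I_3.$$

The right side is at most a constant times $D_0^2$. For the zero start it is at most $\kappa^2\|x_0\|^2$.

Finally, $z^N\hat g$ is a vector polynomial in $z$ with constant term $g_N$, so the logarithm of its norm is subharmonic. As in Szegő's inequality, Jensen's inequality gives

$$\mathcal M\big[\omega\|\hat g\|^2\big]\ge G\exp\mathcal M\big[\log\|\hat g\|^2\big]\ge G\rho^{-2N}\|g_N\|^2\ge G\rho^{-2N}\|x_N\|^2.$$

Both assertions follow. □

**Theorem 1** *For every $\kappa>1$, the three-term method with coefficients (7) has*

$$r\le\rho=\frac{R-1}{R+1},$$

*where $R$ is given by (6). For the zero start, (10) holds with a constant $G=G(\kappa)>0$ that tends to $1/2$ as $\kappa\to\infty$.*

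PROOF. Put $\gamma=s^2(1+T)^2$ and $E(X)=(X-T)^2+\gamma X$. By (4),

$$\operatorname{Re}Q=\frac{2b(T-X)}{(1+T)(1+X)},\qquad|Q|^2=\frac{4b^2E(X)}{(1+T)^2(1+X)^2}.$$

By (6) and $T=R/\kappa$,

$$R^2X^2-(\kappa-1)X-\kappa=R(X-T)(RX+T^{-2}).$$

Take $\Lambda=2b\eta R/(1+T)$. Then

$$\omega=\frac{\eta R\,(X-T)F(X)}{(1+X)(1+RX)E(X)},$$

where

$$F(X)=(RX+T^{-2})E(X)-(1+X)^2(1+RX).$$

The cubic and constant terms of $F$ cancel, and the definition of $s$ gives $F(T)=0$. Thus $F(X)=F_2X(X-T)$. Since $F'(0)=RT^2+(\gamma-2T)T^{-2}-2-R$, we obtain

$$F_2=-\frac{F'(0)}T=\frac{(1-T^2)(RT^2-1)^2}{T^2(1+RT^3)}.$$

This is positive because $T<1$ and $RT^2=R^3/\kappa^2>1$. Consequently

$$\omega=\frac{\delta F_2}4\cdot\frac{\sin^2\xi\,(\operatorname{Re}Q)^2}{(1-\rho\cos\xi)\,|Q|^2}\ge0.$$

By Jensen's formula, the geometric means of $|\sin\xi|$, $|\operatorname{Re}Q|$, $|Q|$ and $1-\rho\cos\xi$ are $1/2$, $b/2$, $\rho$ and $(1+\sqrt\delta)/2$, respectively. Hence

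$$G=\frac{\delta F_2}{8(1+s)^2(1+\sqrt\delta)}>0,$$

and Lemma 3 applies. As $\kappa\to\infty$, we have $\delta\sim4\kappa^{-3/4}$, $F_2\sim\kappa/2$ and $s^2\sim\kappa^{1/4}/2$. Thus $G\to1/2$. □

For large $\kappa$, the zero start therefore reduces the error by a factor $\varepsilon$ within $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ iterations. One more term lowers the exponent.

**Theorem 2** *Let $\kappa\ge8$, and put*

$$R=9\kappa^{2/3},\qquad\rho=\frac{R-1}{R+1},\qquad\nu=\tfrac23\kappa^{-1/3},\qquad q=1-\nu.$$

*The four-term method with*

$$(\beta_1,\beta_2,\beta_3)=\big(-\rho\nu,\ \rho^2(q-\tfrac14),\ \tfrac14\rho^3q\big)$$

*has $r\le\rho$. For the zero start, $\|x_N-x^*\|\le12\kappa\rho^N\|x_0-x^*\|$.*

PROOF. The memory roots are $\rho q$, $-\rho/2$ and $-\rho/2$. On the circle $|z|=\rho$,

$$Q=\rho(e^{i\xi}-q)P,\qquad P=(1+e^{-i\xi}/2)^2.$$

With $\tau=2-2\cos\xi\in[0,4]$, we have

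$$|P|=\tfrac94-\tfrac\tau2\ge\tfrac14,\qquad\operatorname{Re}P=\tfrac94-\tau+\tfrac{\tau^2}8\ge\tfrac49|P|^2,$$

$$\operatorname{Re}[(e^{i\xi}-1)P]=\frac{\tau(3-\tau)}8,\qquad|e^{i\xi}-q|^2=\nu^2+q\tau.$$

Also $X/(1+X)=\tau/4$, so (9) gives

$$\frac\Omega\eta=\frac X{1+X}\cdot\frac{1+R^2X}{1+RX}-\frac\kappa{1+RX}\ge\frac{R\tau^2}{16}-\frac\kappa{1+R\tau/4}.$$

Taking $\Lambda=\rho\eta qR/4$, we get

$$\frac\omega\eta\ge\Big[\frac{qR\nu}{9(\nu^2+q\tau)}-\frac\kappa{1+R\tau/4}\Big]+\frac{R\tau^2}{16}+\frac{qR\,\tau(3-\tau)}{32(\nu^2+q\tau)|P|^2}.$$

The bracket is nonnegative, since $\nu^2=4/R$ and $qR/(9\nu)=3q\kappa/2\ge\kappa$. The last term is nonnegative for $\tau\le3$ and at least $-R/2$ for $3\le\tau\le4$. Hence $\omega\ge\eta R\tau^2/144\ge\tau^2/144$. The geometric mean of $\tau$ is 1, so $G\ge1/144$, and Lemma 3 applies. □

**Remark** We have $\mathcal M[\operatorname{Re}(1/Q)]=0$ and

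$$\mathcal M[\Omega]=\eta\Big(\frac{R-1}2-\frac{\kappa-1}{1+\sqrt R}\Big).$$

Thus Lemma 3 cannot give an exponent below $2/3$ for any $p$. We do not prove that $2/3$ is the true optimal exponent for $p\ge3$.

## 4. Lower Bounds for the Three-term Method

Throughout this section $p=2$, and $\beta,\alpha$ are arbitrary real numbers.

**Lemma 4** *If $\sigma$ is the largest modulus of a memory root, then $r\ge\min\{\sigma,1\}$.*

PROOF. We may assume $\sigma>0$. Let $z_0$ be a memory root of modulus $\sigma$, and put $\sigma_1=\min\{\sigma,1\}$. Fix $N\ge1$ and let $M=4N^3\sigma_1^{-N}$. On $\mathbb R\times\mathbb C$ take

$$f(x)=\|x\|^2/2,\qquad x_0=(1,0),\qquad d_{-l}=(0,Mz_0^{-l})\quad(l=1,2).$$

Then $\|g_k\|\le1$ for all $k\ge0$. The coefficient of $g_{k-j}$ in $d_k$ has modulus at most $(j+1)\sigma^j$. Hence, for $k<N$,

$$\|d_k-(0,Mz_0^k)\|\le N^2\max\{1,\sigma\}^k\le\frac{M\sigma^k}{4N}.$$

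It follows that $|\langle x_0,d_k\rangle|\le\|d_k\|/(2N)$.

The point $x_{k+1}$ is either $x_k$ or its orthogonal projection onto $d_k^\perp$. Thus $\|x_{k+1}-x_0\|\le\|x_k-x_0\|+1/(2N)$, and $\|x_N\|\ge1/2$. Since $D_0=O(N^3\sigma_1^{-N})$, letting $N\to\infty$ proves the claim. □

The remaining examples are self-similar runs in which the search always returns the same step. Put $V(z)=(z^{-1}-1)Q(z)$.

**Lemma 5** *Let $U$ be an orthogonal operator on a real Hilbert space. Let $\psi\ne0$, $\lambda>0$, $0<\rho<1$ and $Z=\rho U$. For $k\in\mathbb Z$, put*

$$x_k=Z^k\psi,\qquad d_k=\frac{x_{k+1}-x_k}\lambda,\qquad g_k=\frac{V(Z)x_k}\lambda.$$

*If $\langle Q(Z)d_0,d_0\rangle=0$ and (8) holds for some numbers $\phi_k$, then $r\ge\rho$.*

PROOF. We have $g_{k+1}=-Q(Z)d_k$, which is (3). Moreover,

$$\langle g_{k+1},d_k\rangle=-\rho^{2k}\langle Q(Z)d_0,d_0\rangle=0.$$

Given $N$, apply Lemma 2 in the span of the vectors $x_k,g_k$ with $-2\le k\le N$. By Lemma 1, the algorithm started from $x_0,d_{-1},d_{-2}$ on the resulting function produces $x_1,\dots,x_N$. Here $\|x_N\|=\rho^N\|\psi\|$, while $D_0$ does not depend on $N$. □

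**Lemma 6** *Suppose that the memory roots have modulus less than $\rho<1$. Let $z=\rho e^{i\xi}$ satisfy $\operatorname{Re}Q(z)<0$, and put*

$$W=\frac{V(z)}{V(\rho)},\qquad\Phi=(W-1)(\kappa-\overline W).$$

*Then $r\ge\rho$ in each of the following cases:*

*(i) $W$ is real and $1\le W\le\kappa$;*

*(ii) $\xi=2\pi/K$ for an integer $K\ge3$, and $|\arg\Phi|\le\xi/2$.*

PROOF. Apply Lemma 5 on $\mathbb R\times\mathbb C$, with $x_k=(t\rho^k,z^k)$ and $\lambda=V(\rho)>0$. Since $Q(\rho)>0$, we can choose $t$ so that

$$\lambda^2\langle Q(Z)d_0,d_0\rangle=t^2\eta^2Q(\rho)+|z-1|^2\operatorname{Re}Q(z)=0.$$

The first coordinate of each $u_j$ vanishes. In both cases $\operatorname{Re}\Phi\ge0$, and

$$\langle u_j,v_k\rangle=\rho^{j+k}\operatorname{Re}\big(\Phi e^{i(j-k)\xi}\big)\le\rho^{j+k}\operatorname{Re}\Phi\le\tfrac12(\rho^{2j}+\rho^{2k})\operatorname{Re}\Phi.$$

Thus (8) holds with $\phi_k=\frac12\rho^{2k}\operatorname{Re}\Phi$. □

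**Corollary 1** *If $r<\rho<1$, then the memory roots have modulus less than $\rho$, and the number $T$ in (5) satisfies*

$$T<R/\kappa.\tag{12}$$

*In particular, the coefficients (7) have rate exactly $(R-1)/(R+1)$, with $R$ given by (6).*

PROOF. The assertion about the roots is Lemma 4. At $z=-\rho$ we have $Q(z)<0$ and $W=R/T$. This ratio is continuous in $\rho$ and tends to infinity as $\rho\to1$. If (12) failed, the ratio would equal $\kappa$ at some $\rho'\in[\rho,1)$. Lemma 6(i) would then give $r\ge\rho'$, a contradiction.

The coefficients (7) have $T=R/\kappa$. Hence their rate cannot be smaller than the bound of Theorem 1. □

**Theorem 3** *There is an absolute constant $C$ such that $r(\kappa;\beta,\alpha)\ge1-C/\kappa$ for all $\kappa>1$, $\beta\in\mathbb R$ and $\alpha\le0$.*

PROOF. Otherwise there is a sequence of parameters along which $\eta_0=1-r$ satisfies $\kappa\eta_0\to\infty$. By Lemma 4, the memory roots $z_1,z_2$ have modulus at most $1-\eta_0$. Put

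$$A=1+\alpha=1-z_1z_2\in(0,1],\qquad\epsilon=Q(1)=(1-z_1)(1-z_2).$$

Since $A\le|1-z_1|+|1-z_2|$, we have $\epsilon\ge\eta_0A/2$.

Whenever $\eta=o(\eta_0)$, we have $Q(\rho)\sim\epsilon$ and $|Q(-\rho)|\le4$. Applying (12) with $\eta=\sqrt{\eta_0/\kappa}$ therefore shows that $\epsilon\to0$.

Now take $\eta=12A/\kappa$. This is negligible compared with each of $\eta_0$, $\epsilon$ and $A$. Hence $\rho>r$, $a\sim A$ and $V(\rho)\sim12A\epsilon/\kappa$. With $y=1-\cos\xi$, formula (4) gives

$$\operatorname{Re}Q(z)=Q(\rho)-by,\qquad\rho\operatorname{Re}V(z)=(\eta-y)\operatorname{Re}Q(z)+a\sin^2\xi,$$

$$\rho\operatorname{Im}V(z)=\sin\xi\,\big[a(\eta-y)-\operatorname{Re}Q(z)\big]=\sin\xi\,\Big[\frac{2|\alpha|y}\rho-Q(\rho)+a\eta\Big].$$

After passing to a subsequence, one of two cases holds throughout.

(a) $\alpha\le-1/4$. Choose $y\sim\epsilon/(2|\alpha|)$ so that the last bracket vanishes. Then $\operatorname{Re}Q(z)=a(\eta-y)<0$, and

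$$\rho V(z)=a(\eta^2+2\rho y)\sim A\epsilon/|\alpha|.$$

So $W$ is real and $W\sim\kappa/(12|\alpha|)$. Lemma 6(i) eventually applies.

(b) $-1/4<\alpha\le0$. Choose $\xi=2\pi/K$ with $\xi^2\sim3\epsilon$. Then

$$\operatorname{Re}Q(z)=\big(1-\tfrac32(1-\alpha)+o(1)\big)\epsilon<0,$$

$$\operatorname{Re}W\sim\frac\kappa4,\qquad\operatorname{Im}W=-\kappa\xi\,\frac{1+3\alpha+o(1)}{12A}.$$

We have $\operatorname{Re}\Phi\sim3\kappa^2/16$, $\operatorname{Im}\Phi=(\kappa-1)\operatorname{Im}W$ and $0<1+3\alpha\le A$. Hence $|\arg\Phi|\le(4/9+o(1))\xi$. Lemma 6(ii) eventually applies.

Both cases give $r\ge\rho$, a contradiction. □

**Theorem 4** *As $\kappa\to\infty$,*

$$\inf_{\beta,\alpha\in\mathbb R}r(\kappa;\beta,\alpha)=1-(2+o(1))\kappa^{-3/4}.$$

PROOF. Theorem 1 gives the upper bound. Suppose that, for a fixed $C>2$ and a sequence $\kappa\to\infty$, there are coefficients with

$$r<\rho_0=1-C\kappa^{-3/4}.$$

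By Theorem 3 we may assume $\alpha>0$. Then $0<b<a$ for every $\rho\in[\rho_0,1]$. We construct a run as in Lemma 5 with $\rho>\rho_0$.

*Choice of $\rho$.* Fix $\theta\in(4/C^2,1)$. At $\rho=\rho_0$ and for large $\kappa$, inequality (12) gives

$$2(1-c)<4T<(8/C)\kappa^{-1/4}<\theta\delta\sqrt\kappa.$$

At $\rho=1$ we have $1-c>0=\delta$. By continuity there is $\rho\in(\rho_0,1)$ with

$$2(1-c)=\theta\delta\sqrt\kappa=:h_0^2.\tag{13}$$

For this choice, $h_0\to0$ and $\eta\le\delta=o(h_0^2)$.

*Choice of the run.* We work in the real space $L^2(\mathbb R)$. Fix $\psi\in C_c^\infty(\mathbb R)$ whose derivative norms $m_j=\|\psi^{(j)}\|$ satisfy

$$\theta m_1m_3<m_2^2.\tag{14}$$

For instance, take $\psi(t)=\chi(t/\ell)\cos t$, with $0\ne\chi\in C_c^\infty$ and $\ell$ large. The ratios of $m_1,m_2,m_3$ tend to 1 as $\ell\to\infty$.

Let $U$ be the translation $\varphi(t)\mapsto\varphi(t+h)$, with $h$ of order $h_0$, and put $\varphi=(Z-1)\psi$. The Taylor expansions below hold in every Sobolev norm, with supports in a fixed interval. We have

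$$Q(Z)=b\Big(\frac{U+U^{-1}}2-c\Big)+a\,\frac{U-U^{-1}}2,\tag{15}$$

and therefore

$$\langle Q(Z)\varphi,\varphi\rangle=\tfrac b2\big(h_0^2\|\varphi\|^2-\|U\varphi-\varphi\|^2\big).$$

Now $\|\varphi\|\sim hm_1$ and $\|U\varphi-\varphi\|\sim h^2m_2$, uniformly for $h/h_0$ in compact subsets of $(0,\infty)$. By the intermediate value theorem, we can choose $h\sim h_0m_1/m_2$ so that $\langle Q(Z)\varphi,\varphi\rangle=0$. This is the search condition of Lemma 5, for every $\lambda$.

Put $\gamma=m_1/m_3$ and $\lambda=ah^2/(\gamma\sqrt\kappa)$. Since $b<a$, formula (15) gives $Q(Z)\psi=ah(\psi'+O(h))$. Hence

$$x_0=\psi,\qquad g_0=-\gamma\sqrt\kappa\,(\psi''+o(1)).\tag{16}$$

*Interpolation.* Put $\Gamma(j)=\langle u_j,v_0\rangle$, so that $\langle u_j,v_k\rangle=\rho^{2k}\Gamma(j-k)$. Condition (8) holds with all $\phi_k=0$ provided that

$$\Gamma(0)\ge0\quad\text{and}\quad\Gamma(j)\le\Gamma(0)\quad(j\in\mathbb Z).\tag{17}$$

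Write $\Gamma(j)=\kappa^{3/2}H(jh)$, where

$$H(t)=\kappa^{-3/2}\rho^{t/h}\langle u_0(\cdot+t),v_0\rangle.$$

These functions have supports in a fixed interval. By (16) and $\eta/h\to0$, they converge in $C^2(\mathbb R)$ to $\gamma\langle\psi'(\cdot+t),\psi'\rangle$. The limit has a unique global maximum at $0$, with positive value and second derivative $-\gamma m_2^2$.

Thus there is a fixed $t_0>0$ such that, for large $\kappa$, the function $H$ is concave on $[-t_0,t_0]$, $H(0)>0$, and $H(t)<H(0)$ for $|t|\ge t_0$. It suffices to check (17) for $j=\pm1$.

We have

$$\Gamma(0)-\Gamma(1)=\kappa\langle g_0-g_1,x_0\rangle-\kappa\langle x_0-x_1,x_0\rangle-\langle g_0-g_1,g_0\rangle+\langle x_0-x_1,g_0\rangle.$$

Using $\langle g_1,x_1-x_0\rangle=0$, (13) and (16), we obtain

$$\begin{aligned}
\langle g_0-g_1,x_0\rangle&=\delta\langle g_0,x_0\rangle\sim h^2\gamma m_2^2/\theta,\\
\langle x_0-x_1,x_0\rangle&=\tfrac12\big(\delta\|x_0\|^2+\|x_0-x_1\|^2\big)\sim\tfrac12h^2m_1^2,\\
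\langle g_0-g_1,g_0\rangle&=\tfrac12\big(\delta\|g_0\|^2+\|g_0-g_1\|^2\big)\sim\tfrac12\kappa h^2m_1^2,\\
\langle x_0-x_1,g_0\rangle&=\langle x_0-x_1,g_0-g_1\rangle=O(\sqrt\kappa\,h^2).
\end{aligned}$$

By (14),

$$\Gamma(0)-\Gamma(1)=\kappa h^2\gamma\big(m_2^2/\theta-m_1m_3+o(1)\big)>0.$$

On the other hand, the convergence in $C^2$ gives

$$2\Gamma(0)-\Gamma(1)-\Gamma(-1)\sim\kappa^{3/2}h^2\gamma m_2^2.$$

This is of larger order than $\Gamma(0)-\Gamma(1)$, so $\Gamma(0)-\Gamma(-1)>0$ as well. Thus (17) holds, and Lemma 5 gives $r\ge\rho>\rho_0$, a contradiction. □

## 5. Numerical Values

Table 1 evaluates formulas (6) and (7). It does not report runs of the algorithm. Since steepest descent has rate $(\kappa-1)/(\kappa+1)$, the last column is approximately the factor by which the three-term method reduces the asymptotic worst-case number of iterations.

Table 1: Coefficients of the three-term method

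| $\kappa$ | $R$ | $\beta$ | $\alpha$ | $\kappa/R$ |
|---|---|---|---|---|
| $10^2$ | $34.00$ | $0.395$ | $0.133$ | $2.94$ |
| $10^4$ | $1024.7$ | $0.497$ | $0.387$ | $9.76$ |
| $10^6$ | $3.187\times10^4$ | $0.376$ | $0.599$ | $31.4$ |
| $10^8$ | $1.0025\times10^6$ | $0.243$ | $0.752$ | $99.8$ |

By (7), $\beta\sim1-\alpha\sim2\sqrt2\,\kappa^{-1/8}$. On badly conditioned problems, this asymptotically optimal method therefore puts almost all of its memory weight on the older direction $d_{k-2}$.

## References

[1] E. E. Cragg and A. V. Levy: Study on a supermemory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, **4** (1969), 191–205.

[2] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[3] E. de Klerk, F. Glineur and A. B. Taylor: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, **11** (2017), 1185–1199.

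[4] Y. Drori and A. B. Taylor: Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, **184** (2020), 183–220.

[5] B. Goujaud, A. Taylor and A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[6] M. Hernanz: The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[7] L. Lessard, B. Recht and A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, **26** (2016), 57–95.

[8] A. Miele and J. W. Cantrell: Study on a memory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, **3** (1969), 459–470.

[9] Y. Nesterov: *Introductory Lectures on Convex Optimization* (Kluwer, 2004).

[10] D. Pasechnyuk-Vilensky and M. Takáč: Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

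[11] Sun Qingying and Liu Xinhai: Global convergence results of a new three-term memory gradient method. *Journal of the Operations Research Society of Japan*, **47** (2004), 63–72.

[12] A. B. Taylor, J. M. Hendrickx and F. Glineur: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, **161** (2017), 307–345.

[13] G. Zames and P. L. Falb: Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, **6** (1968), 89–108.

[14] J. Zhang, P. Seiler and J. Carrasco: Zames–Falb multipliers for convergence rate: motivating example and convex searches. Preprint (2020).
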